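# Hybrid Models Without Padding: Evaluating Formulas in One Forward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid language models, which mix attention with linear recurrence, are known to evaluate Boolean formulas if the prompt is followed by polynomially many padding tokens. Whether they can do so on the prompt alone was left open. We show that they can, provided the width grows polylogarithmically. A constant-depth causal hybrid of width O(log² n) evaluates every formula over ∧, ∨, ⊕ of at most n tokens, with no padding or chain of thought. It has a single Gated DeltaNet layer, uses no negative eigenvalues, and does not exploit rounding. In contrast, pure RNNs need linear state, and constant-depth transformers fail at every polynomial width unless nonuniform TC⁰ contains NC¹. We then show that the layer order matters: under a quasipolynomial version of this conjecture, no constant-depth hybrid of polylogarithmic width can solve the task if it switches layer type only once. Two alternations are thus necessary and sufficient without padding, although one suffices with it.

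## 1 Introduction

Hybrid architectures are increasingly used in place of transformers, and one argument for them is that they can compute more. Merrill et al. (2026a) made this argument precise for hybrids of attention and Gated DeltaNet (GDN; Yang et al., 2025). Their central example of a natural problem is Boolean formula evaluation, a basic part of executing code. Hybrids can solve it, while RNNs cannot, and neither can transformers if TC⁰ ≠ NC¹.

However, their construction appends n^c blank tokens to a formula of length n. Attention writes the branching program of Barrington (1989) on these tokens, and GDN runs it. A language model predicting its next token has no such workspace. Merrill et al. therefore asked whether the padding can be removed. They also asked whether several alternations of layer type are stronger than one, and whether GDN without negative eigenvalues has any advantage on NC¹-complete problems.

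We address all three questions through the same task. First, we construct an **unpadded** hybrid of constant depth and width O(log² n) that evaluates all formulas of up to n tokens (Theorem 1). Its recurrent transitions have only nonnegative eigenvalues. Second, we prove that its pattern of attention, recurrence, and attention again has the fewest possible alternations, under a circuit complexity conjecture (Theorem 2).

These results show that the advantage of hybrids on formula evaluation is present in an ordinary forward pass. They fall short of the original question in one respect: the padded model has constant width, and ours does not. We return to this in Section 3.5.

## 2 Model Overview

### 2.1 Architecture

We use the GDN parameterization of Merrill et al. (2026a).

**Definition 1 (GDN Head).** At position t, a head receives a unit key $k_t$, a query $q_t$, a value $v_t$, and gates $\alpha_t,\beta_t\in(0,1)$. Starting from the zero state, it computes

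$$S_t=\alpha_tS_{t-1}(I-2\beta_tk_tk_t^\top)+v_tk_t^\top$$

and outputs $S_tq_t$.

The transition has a negative eigenvalue exactly when $\beta_t>1/2$. Allowing this range is the extension of Grazzi et al. (2025).

A *hybrid* is a residual stack of layers. Each layer has either GDN heads or causal averaging-hard attention heads, which average the values at the positions of maximum score. Head inputs are affine functions of the residual stream. The heads are followed by a gated feedforward network $x\mapsto W(\mathrm{ReLU}(Ux+b)\odot(Vx+c))$. Position 0 holds a start token, the embedding at position t contains the integer t, and normalization is omitted. The *width* is the largest of the residual dimension, the feedforward dimension, and the total head dimension of a layer.

**Definition 2 (Small Hybrid Family).** A family $(M_n)$ is *small* if it has constant depth, width $(\log n)^{O(1)}$, and log precision. Log precision means that, on inputs of at most n tokens, every weight, residual entry and state entry equals $2^ea/b$ for O(log n)-bit integers a, b, e.

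Arithmetic is exact, so rounding cannot serve as a hidden nonlinearity in the recurrence. An *alternation* is a pair of adjacent layers of different types.

### 2.2 Task

**Definition 3 (Formula Evaluation).** A formula in Polish notation is 0, 1, or $\circ\,\varphi\,\psi$, where $\circ\in\{\wedge,\vee,\oplus\}$ and φ, ψ are formulas. A family *evaluates formulas* if $M_n$, given any formula of at most n tokens, outputs its value at its last token.

Formulas may have any nesting depth, and the model is not told the length in advance. Negation is the prefix ⊕1. The task contains the version over ∧, ∨ considered by Merrill et al. (2026a), and it is NC¹-complete (Buss, 1987).

## 3 Expressive Power of Unpadded Hybrid Models

### 3.1 Background: Evaluating Formulas with Attention

Constant-depth transformers have threshold circuits of constant depth and polynomial size (Merrill and Sabharwal, 2023; Chiang, 2025). So do diagonal recurrences such as Mamba (Merrill et al., 2024). Known transformer constructions for evaluating expressions therefore use an extra resource: a chain of thought (Feng et al., 2023), depth proportional to that of the formula (Yehudai et al., 2025), or logarithmic depth (Jerad et al., 2026).

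### 3.2 Background: Evaluating Formulas with Recurrence

**Order Determines Memory.** An expression can be evaluated with O(log n) registers if its subexpressions are visited in a suitable order (Sethi and Ullman, 1970). Yehudai et al. (2025) use this principle for nonlinear RNNs whose input has been sorted in advance. In the given order, an RNN needs Ω(n) bits.

**Linear Programs Need Room.** Formulas can also be evaluated by linear updates to constantly many registers (Ben-Or and Cleve, 1992), and DeltaNet can simulate linear updates using scratch coordinates (Merrill et al., 2026b). But even the efficient constant-width programs of Cleve (1991) have length $n^{1+\varepsilon}$, more than the number of tokens. Causality adds a second obstacle. The right order depends on the whole formula, and once the whole formula is visible there are no positions left on which to run a program.

### 3.3 Hybrid Models Evaluate Formulas Without Padding

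**Theorem 1 (Unpadded Formula Evaluation).** *There is a small hybrid family of width O(log² n) that evaluates formulas. Each model has exactly one GDN layer, with O(log n) heads of dimension O(log n), and no transition has a negative eigenvalue.*

*Proof Sketch.* Visiting the smaller operand first gives a linear program with two instructions per token and O(log n) registers. A GDN head runs it with constant overhead, up to positive scale factors.

To respect causality, the model evaluates the subformulas inside every dyadic block of the input, using the positions just after that block. At any time, the input read so far splits into O(log n) finished blocks. What remains of the formula is then O(log n) gates joined by paths. Each path computes a unary function that attention finds by counting.

Finally, the last token evaluates these gates by search. It treats the binary digits of each earlier position as a guess of the gate values, and attends to a consistent guess. Appendix B gives the full proof. ∎

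**Corollary 1.1 (Unpadded Separation).** *Constant-depth hybrids evaluate formulas with O(log⁴ n) parameters. Every pure RNN that does so needs Ω(n) bits of state. Unless NC¹ ⊆ TC⁰/poly, no constant-depth, log-precision model of polynomial width built from attention and diagonal recurrences does so.*

The first claim follows from Theorem 1 and the second from Lemma 1 in Appendix A. The third follows from the circuit simulations in Section 3.1 and NC¹-hardness.

### 3.4 One Alternation Is Not Enough

The padded construction places all attention before all recurrence. Ours needs attention on both sides of the GDN layer, and we now show that a second alternation cannot be avoided.

**Theorem 2 (Limits of One Alternation).** *Suppose a small hybrid family with at most one alternation evaluates formulas. Then every language in NC¹ has constant-depth threshold circuits of size $2^{(\log n)^{O(1)}}$. The size is polynomial if the recurrent layers come first, or if the family has constant width.*

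*Proof Sketch.* If recurrence comes first, we replace each leaf of a hard formula by one of two subformulas that have different values but lead to the same recurrent state. This leaves all of the computation to attention.

If attention comes first, we put many hard formulas in a prefix and let a short suffix choose among them. The recurrent state after the prefix has fewer bits than there are answers. So few help bits can be eliminated at constant cost in circuit depth. Appendix A gives the full proof. ∎

**Corollary 2.1 (Exactly Two Alternations).** *If some NC¹ language has no constant-depth threshold circuits of quasipolynomial size, then the least number of alternations with which a small hybrid family evaluates formulas is two.*

Earlier hierarchies concern other resources. Ye et al. (2026) bound the number of attention layers needed for function composition, and Cooper et al. (2026) separate layer orders when attention is confined to a window. Theorem 2 allows full attention and any constant number of layers of each type.

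### 3.5 Discussion: What the Construction Needs

Merrill et al. (2026a) observed that GDN hybrids scale about equally well with and without negative eigenvalues, and better than Mamba2 hybrids. Formula evaluation divides these architectures in the same way, since our construction needs non-diagonal transitions but no reflections. We do not claim that trained models find this construction.

Two resources grow with n. One is the exponent range. The state decays exponentially, so we use the O(log n) exponent bits of Definition 2, and a fixed hardware format would eventually underflow. The other is the width. Whether a hybrid of constant width and depth can evaluate unpadded formulas remains open. By Theorem 2, it would need at least two alternations unless NC¹ ⊆ TC⁰/poly.

## 4 Conclusion

A hybrid of polylogarithmic size can evaluate an arbitrarily nested formula by the time it has read the last token. Attention arranges the computation, one linear recurrent layer performs it, and attention combines the results. Under the conjecture in Corollary 2.1, no small hybrid can do this in only two stages.

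## A Proofs: Limitations of One Alternation

In this appendix, a *circuit* is a nonuniform threshold circuit of constant depth. We use one standard fact: iterated sums, iterated products, quotients and comparisons of polynomially many rationals of polynomial bit length have circuits of polynomial size (Hesse et al., 2002). In particular, so does any constant number of attention and feedforward sublayers of a small hybrid.

### A.1 Three Lemmas

**Lemma 1 (Colliding Formulas).** *Start any recurrence with at most $2^s$ states at any position and in any state. There are two formulas of 2s+3 tokens, with values 0 and 1, that lead to the same final state and the same final output.*

*Proof.* Let m = s+1. Two distinct strings $o,o'\in\{\wedge,\vee\}^m$ lead to the same state. Let i be the first index where they differ. Append the same constants $c_{m+1}c_m\cdots c_1$ to both. The first string becomes the formula

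$$o_1(o_2(\cdots o_m(c_{m+1},c_m)\cdots,c_2),c_1).$$

Take $c_j=0$ for j > i and $c_i=1$. For j < i, take the neutral element of $o_j$. The value is then 0 if the i-th operator is ∧ and 1 if it is ∨. The two runs coincide from the end of the operators onward. ∎

**Lemma 2 (Short Recurrences).** *Given their initial states and their inputs on $(\log n)^{O(1)}$ consecutive positions, the outputs of a constant number of GDN layers of a small hybrid have circuits of size poly(n).*

*Proof.* Each update is an affine map of the state, represented by a matrix of dimension $\Delta=(\log n)^{O(1)}$. An entry of a product of $g=\lceil\sqrt{\log n}\rceil$ such matrices is a sum of at most $\Delta^g=n^{o(1)}$ products of numbers. A constant number of rounds of grouping by g therefore computes any prefix product. Compute all prefixes in parallel, and treat the layers in sequence. ∎

The next lemma is a constant-depth form of the principle that m−1 help bits cannot solve m hard instances (Nisan et al., 1999; Amir et al., 2003). Its last step is the minimax argument used by Goldmann et al. (1992).

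**Lemma 3 (Removing Help Bits).** *Let $f:\{0,1\}^N\to\{0,1\}$ and m = s+1. Let C be a circuit such that, for all $x_1,\dots,x_m$, some $z\in\{0,1\}^s$ gives*

$$C(z,x_1,\dots,x_m)=(f(x_1),\dots,f(x_m)).$$

*Then f has a circuit of size $4^m\,\mathrm{poly}(|C|,N,m)$, with O(1) additional depth.*

*Proof.* Let $\mathcal H$ be the finite set of functions obtained by fixing z and all but one of the $x_i$, taking the parity of some outputs of C, and possibly negating.

Fix a distribution ν on $\{0,1\}^N$. Draw the $x_i$ independently from ν, and draw z uniformly. Let $\epsilon_i=1$ if output i is correct and $\epsilon_i=-1$ otherwise. Then

$$2\cdot2^{-m}\le\Pr[\text{all outputs correct}]=2^{-m}\sum_{T\subseteq[m]}\mathbb E\prod_{i\in T}\epsilon_i .$$

The empty set contributes 1 to the sum, so some nonempty T contributes at least $2^{-m}$. Choose i ∈ T, and fix z and the other inputs without decreasing this expectation. This gives $h\in\mathcal H$ with $\mathbb E_\nu(-1)^{h+f}\ge2^{-m}$.

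Since ν was arbitrary, the minimax theorem gives a distribution on $\mathcal H$ with correlation at least $2^{-m}$ at every input. By Hoeffding's inequality and a union bound, the majority of some $O(4^mN)$ samples equals f everywhere. ∎

### A.2 Proof of Theorem 2

Let f be the restriction of an NC¹ language to N bits. It has a formula ψ over ∧, ∨, with literals at the leaves, of length at most $L=N^{O(1)}$, where we take L ≥ N. Put n = L². Let $s=(\log n)^{O(1)}$ bound the total number of bits in the recurrent states of $M_n$. For large N, all strings below have at most n tokens.

*(Recurrence first.)* Process ψ from left to right. At each leaf, apply Lemma 1 to the current position and joint state of the recurrent layers. Both resulting formulas lead to the same state, so the process can continue without choosing between them.

Given x, replace each leaf by whichever of its two formulas has the value of that literal. The result is a formula with value f(x). The recurrent states at the boundaries of the replacements do not depend on x. Hence, at each position, the vector passed to the attention layers depends on at most one bit of x. Hardwire its two possible values and simulate the attention layers. This is a circuit for f of polynomial size.

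*(Attention first.)* Let m = s+1, and write ψ[x] for ψ with its literals replaced by their values. For 1 ≤ i ≤ m, consider

$$\underbrace{\wedge\,\oplus\,\psi[x_1]\;\cdots\;\wedge\,\oplus\,\psi[x_m]\;0}_{\text{prefix}}\;\;0^{m-i}1^i .$$

Write the suffix as $c_m\cdots c_1$. The string is the formula $\Phi_1$, where $\Phi_j=(\psi[x_j]\oplus\Phi_{j+1})\wedge c_j$ and $\Phi_{m+1}=0$. Its value is $f(x_1)\oplus\cdots\oplus f(x_i)$.

By causality, the recurrent state z after the prefix does not depend on i. Given z, a polynomial-size circuit computes the model's answer for every i. It simulates the attention layers on the whole string, then applies Lemma 2 to the last m positions. Parities of consecutive answers give $f(x_1),\dots,f(x_m)$.

Lemma 3 now gives a circuit for f of size $4^s\,\mathrm{poly}(n)$, which is quasipolynomial. At constant width, s = O(log n) and the size is polynomial. ∎

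## B Proofs: Power of Unpadded Hybrid Models

### B.1 Basic Operations

A *register* is a residual coordinate holding an integer of magnitude $n^{O(1)}$. Feedforward sublayers compute linear combinations, products and comparisons of registers, using

$$[x>y]=\mathrm{ReLU}(x-y)-\mathrm{ReLU}(x-y-1).$$

We call these operations *local*. Every result goes into a fresh coordinate.

**Lemma 4 (Queries and Division).** *Each of the following takes O(1) attention layers and O(1) width.*

1. *Position t supplies a constant-length tuple q, and each position s ≥ 1 supplies a key tuple $k_s$ and a value $v_s$. Position t obtains the number, sum, minimum and maximum of the values with s ≤ t and $k_s=q$.*
2. *For a fixed integer c ≥ 1 and a register 0 ≤ x ≤ t, position t obtains ⌊x/c⌋.*

*Proof.* The score $-\|q-k_s\|^2$ is an inner product of locally computed features. Give position 0 zero features and value, so that it ties with the matches. If there are a matches, the head returns their sum divided by a+1. Using the indicator of position 0 as a second value, it also returns 1/(a+1). A head with score $2(s+1)-(s+1)^2/(a+1)$ then selects s = a. This gives a, and multiplication gives the sum.

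For the minimum, use the score $-R\|q-k_s\|^2-v_s$ with $R>2\max|v_s|$, and give position 0 a key that never matches. Discard the result if a = 0. The maximum is symmetric.

For division, the score $-(2cs+c-1-2x)^2$ has its unique maximum at s = ⌊x/c⌋. ∎

Prefix sums and reading a register from a given earlier position are special cases of a query.

### B.2 Parsing

We parse by matching depths, as in Yao et al. (2021). Identify each node with the position of its token. The subformula at v occupies an interval I(v) = [v, e(v)]. Write val(v) for its value and par(v) for its parent.

**Lemma 5 (Parsing).** *With O(1) layers and width, a position t holding v ≤ t can obtain the token at v and par(v), decide whether e(v) ≤ t, and obtain e(v) if so.*

*Proof.* Let d(v) be the number of operators minus the number of constants before v. This prefix sum equals the number of left edges on the path from the root to v.

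A node v is a left child exactly when the previous token is an operator, and then par(v) = v−1. For a right child, par(v) is the largest u < v with d(u) = d(v), because the positions in between form the left sibling and have larger d. This is a maximum query, with position u+1 supplying the key d(u).

Let top(v) be the largest u ≤ v with d(u) = d(v) that is a left child or the root. It is the node reached from v by climbing right edges as far as possible. Thus e(v) is the unique position of a constant with the same top as v. One query finds it if it is at most t. ∎

### B.3 A Linear Program with Few Tracks

Write $\hat v=(-1)^{\mathrm{val}(v)}$. If v has children g and h, in either order, then $\hat v$ equals

$$\tfrac12(1+\hat g+\hat h-\hat g\hat h),\qquad\tfrac12(-1+\hat g+\hat h+\hat g\hat h),\qquad\hat g\hat h$$

for ∧, ∨, ⊕, respectively. Each has the form

$$\hat v=(\lambda_0+\lambda_1\hat g)+(\mu_0+\mu_1\hat g)\,\hat h. \tag{1}$$

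For $\hat g=\pm1$, one bracket in (1) is zero and the other is ±1.

Call the child with fewer tokens *light*, breaking ties to the left, and call the other *heavy*. The *level* of a node is the number of light edges above it in the formula being evaluated. Levels are at most log₂ n.

The program uses variables $x_j,y_j$ for each level j. We call these D = O(log n) variables *tracks*. For a leaf v at level j, the program P(v) is the single instruction

$$(x_j,y_j)\leftarrow(0,\;y_j+\hat vx_j).$$

For a node v at level j with light child g and heavy child h, P(v) has four parts:

1. *Call:* $x_{j+1}\leftarrow x_j$.
2. Run P(g).
3. *Return:* $(x_j,y_j,y_{j+1})\leftarrow(\mu_0x_j+\mu_1y_{j+1},\;y_j+\lambda_0x_j+\lambda_1y_{j+1},\;0)$.
4. Run P(h).

A *complete program* is the *start* instruction $(x_0,y_0)\leftarrow(1,0)$ followed by P(root).

**Lemma 6 (Linear Evaluation).** *If all tracks except possibly $y_0$ are zero, a complete program for v ends with $y_0=\hat v$ and all other tracks zero. After its start instruction, every track stays in {0, ±1}.*

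*Proof.* We claim that, if all tracks at levels greater than j are zero, the net effect of P(v) at level j is $(x_j,y_j)\leftarrow(0,y_j+\hat vx_j)$. This holds for leaves. For an operator, induction gives $x_{j+1}=0$ and $y_{j+1}=\hat gx_j$ after P(g). The return adds $(\lambda_0+\lambda_1\hat g)x_j$ to $y_j$, multiplies $x_j$ by $\mu_0+\mu_1\hat g$, and clears $y_{j+1}$. Induction for h and (1) complete the claim.

By the observation following (1), every instruction preserves the property that each pair $(x_j,y_j)$ is (0,0), (±1,0) or (0,±1). ∎

We assign two instructions to each node. The first is the start instruction for the root, the parent's return for a heavy child, and the identity for a light child. The second is the node's own call or leaf instruction. Listing the nodes in preorder, with light children first, produces the complete program.

### B.4 Running the Program in a GDN Head

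GDN transitions cannot increase norms, so we implement instructions up to scale. Rescaling every track after every instruction would take too many steps. We instead rescale tracks only when they are used, and in rotation.

**Lemma 7 (GDN Simulation).** *Each instruction can be replaced by a fixed number $\kappa_0$ of GDN steps on D+O(1) coordinates, with scalar values, α = 1/2 and β ∈ [1/4, 1/2], so that the following hold.*

1. *In any sequence of complete programs and identity instructions, the coordinate for $y_0$ has sign $\hat v$ at the end of the program for v.*
2. *Each step of instruction number τ is computed locally, with O(1) layers and O(D) width, from its offset, τ mod D, and instructions τ−D, …, τ. Numbering may restart between programs, and earlier instructions may then be ignored.*
3. *During the first n steps, each state entry is a bounded integer times $2^{-E}$, with 0 ≤ E ≤ O(nD).*

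*Proof.* The state is a row vector σ. Apart from the factor α common to all coordinates, we have the following operations. All except *write* use value 0.

- *Shrink.* Key $e_a$ with 2β = 1−θ multiplies $\sigma_a$ by θ ∈ {0, 1/2, 1/4, …}. The case θ = 0 erases it. Erasing an unused coordinate is an idle step.
- *Write.* Key $e_a$ with 2β = 1 and value 1 sets $\sigma_a=1$.
- *Add.* If $\sigma_c=\sigma_d=0$, the unit key $(\pm e_a\pm e_b-e_c-e_d)/2$ with 2β = 1 sets both to $(\pm\sigma_a\pm\sigma_b)/4$. We then erase a and b.

Let M be a fixed matrix with entries in $\frac12\mathbb Z$. The map 2M is computed by a fixed circuit of signed additions with fan-out two. Implement it on O(1) scratch coordinates, using addition with zero to copy or move a value, and erasing unused results. Each wire carries its intended value times a known power of two. Shrink the operands to a common factor before each addition, and do the same for the outputs. This implements $2^{-K}M$ for every sufficiently large integer K and leaves the scratch coordinates zero.

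Say that instruction τ *touches* the tracks it mentions and also track number τ mod D. It touches at most four tracks. Except for start, it acts on them by one of finitely many matrices, so one K serves for all instructions. The *age* of a track is the number of instructions since it was last touched, or zero if it has not been touched since numbering began. Ages are less than D.

Within a complete program we maintain the invariant

$$\sigma_i=\gamma\cdot2^{K\cdot\mathrm{age}(i)}\cdot(\text{value of track }i), \tag{2}$$

where γ is a power of two common to all tracks.

A start instruction erases $y_0$ and writes $x_0$. All other coordinates are zero, so (2) holds. For any other instruction, first shrink each touched track of positive age by $2^{-K\cdot\mathrm{age}(i)}$. Then apply $2^{-K}M$ to the touched tracks. Pad every instruction with idle steps to a common length $\kappa_0$. Touched tracks now have age zero, and every other nonzero track has aged by one. Thus (2) holds with γ replaced by $2^{-K-\kappa_0}\gamma$.

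Between programs, only $y_0$ can be nonzero, and identity instructions multiply it by powers of two. Claims 1 and 3 now follow from (2) and Lemma 6, since each step changes exponents by O(D).

For claim 2, the ages of the touched tracks take O(D) comparisons. Each key is a fixed combination of O(1) coordinate vectors, and β comes from a table of size O(D). ∎

### B.5 Evaluating Blocks in the Background

We process completed blocks on later positions, as in the background rebuilding of dynamic data structures (Overmars and van Leeuwen, 1981).

A *block* is an interval B = (bm, (b+1)m], where m ≤ n is a power of two and b ≥ 0. A node v is *free* in B if I(v) ⊆ B∖{bm+1}. A free node is *pendant* if its parent is not free. The pendant subformulas are disjoint and contain all free nodes. A block of size one has no free nodes.

A pendant node is *absorbing* if it has value 0 below ∧ or value 1 below ∨. It is *flipping* if it has value 1 below ⊕. The parent of an absorbing node takes that node's value, and the parent of a flipping node negates its other child. The parent of any other pendant node copies its other child.

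**Lemma 8 (Block Tables).** *There are a constant Λ and a constant-depth hybrid of width O(log² n), with one GDN layer, that stores a table for every block of size m ≥ 2 within Λm positions of the block's end, if those positions exist. For each v ∈ B, the table records whether v is pendant, its value and type if so, and the numbers of absorbing and flipping nodes of B up to v.*

*Proof.* Put $\kappa=2\kappa_0$ and Λ = κ+2. Block B uses the three consecutive windows that follow it, of lengths m, κm and m. For each size m, a position belongs to O(1) windows. It finds their block indices and its offsets by division, and uses separate registers for each. Keys include the block index, which restricts queries to the intended window.

*Window 1: reordering.* Position v+m handles v ∈ B. It lies after all of B. By Lemma 5, it can determine whether v is free or pendant, and obtain the sizes of v and its sibling when their parent is free.

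Give each free, non-pendant node u two weights. The first is 1 if u is light and 0 otherwise. The second is a shift, which is zero unless the right child of par(u) is light. In that case, the shift of the left child is the size of the right child, and the shift of the right child is minus the size of the left child. All other nodes have zero weights.

For a free node v, the sum of either weight w over v and its ancestors is

$$\sum_{u\le v}w(u)-\sum_{x<v}\;\sum_{u:\,e(u)=x}w(u),$$

where u ranges over the free nodes of B. Since u ≤ e(u), all these sums are causal queries within the window.

The first weight gives the level of v in its pendant subformula. The second, added to v, gives the position ρ(v) that v takes when every light child is moved before its sibling. This reordering keeps each pendant subformula in its own interval. The position handling v now knows ρ(v) and the two instructions of v.

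*Window 2: recurrence.* Allocate κ consecutive positions to each x ∈ B, in order. They execute the two instructions of the free node with ρ(v) = x, or two identities if there is none. Number the instructions from the start of the window. Each position obtains its instruction and the preceding D by O(D) queries to window 1, then computes its step by Lemma 7.

The second windows of blocks b and b+κ are adjacent and disjoint. Hence κ GDN heads per block size suffice, one for each residue of b modulo κ. A head is idle before its first window. Each head runs a sequence of complete programs and identities, and its query reads $y_0$.

To turn an output y into a bit, take a power of two $Z=2^{O(nD)}$ for which Zy is always an integer. Then $1-\mathrm{ReLU}(1-\mathrm{ReLU}(-Zy))$ equals [y < 0].

*Window 3: collection.* One position handles each v ∈ B. If v is pendant, its program ends at the last step allocated to e(v). By Lemma 7, the bit there is val(v). The position reads it and determines the type of v from the parent's token. Prefix sums give the counts.

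All O(log n) block sizes run in parallel and share one GDN layer. Each uses O(D) = O(log n) width. ∎

### B.6 Combining the Blocks

The last token now contracts the rest of the formula. Representing a path by a unary function is the standard device of tree contraction (Miller and Reif, 1985).

**Lemma 9 (Contraction).** *With O(1) further attention layers and O(log² n) width, the last position t of a formula can construct a system*

$$z_i=f_i(z_{i+1},z_{\pi(i)})\quad(1\le i\le r),\qquad z_{r+1}=0, \tag{3}$$

*in which each $f_i$ is a Boolean truth table, i < π(i) ≤ r+1, r = O(log(t+1)), and $z_1$ is the value of the formula.*

*Proof.* *Choosing blocks.* Put $p_0=t$, and for j ≥ 1 put

$$p_j=2^j\max(\lfloor t/2^j\rfloor-\Lambda,\,0).$$

The sequence is nonincreasing and is zero once $2^j>t$. The interval $(p_{j+1},p_j]$ consists of at most 2Λ+1 blocks of size $2^j$. These blocks partition [1, t]. If j ≥ 1 and $p_j>0$, then $p_j+\Lambda2^j\le t$, so their tables are available.

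*Mark* the first position of each block in this partition. A node is then free, in its own block, exactly when its subformula contains no mark. The root is marked.

Position t reads the total counts of every block and forms their running sums. It can then read a table entry, count the absorbing or flipping nodes up to a position, or find the absorbing node of a given rank. For each such operation, it locates the block by O(log n) comparisons, queries the tables of every size, and keeps the relevant answer. Each operation costs O(1) layers and O(log n) width.

*Choosing nodes.* A *key node* is a mark or the lowest common ancestor of two consecutive marks. There are O(log(t+1)) key nodes, and none is free.

For consecutive marks a < a′, this ancestor w equals min{par(x) : a < x ≤ a′}. Indeed, all these x are proper descendants of w, and the child of w containing a′ is among them. The range is a block shifted by one, so this is a minimum query with key $\lfloor(x-2)/2^j\rfloor$, where $2^j$ is the block size.

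Sort the key nodes and remove duplicates using O(log² n) local comparisons, obtaining $u_1<\dots<u_r$. Set $z_i=\mathrm{val}(u_i)$. Note that $u_1$ is the root.

If neither child of a node is free, then the last mark in its left child and the first mark in its right child are consecutive, so the node is a key node. Hence every node that is neither free nor key is an operator with exactly one free child.

*Contracting paths.* Let c be a child of a key node. If c is free, it is pendant, and its value is in a table. Otherwise, descend from c through non-free children until reaching a key node v, possibly c itself. Free subformulas contain no key nodes, so v is simply the smallest key node with v ≥ c.

The pendant nodes in I(c)∖I(v) are exactly the free children hanging from this path. Let F(u) be the number of flipping nodes in I(u). If none of these children is absorbing, then

$$\mathrm{val}(c)\equiv\mathrm{val}(v)+F(c)-F(v)\pmod 2 .$$

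Otherwise, let a be the absorbing child attached highest on the path. Its parent has value val(a), so

$$\mathrm{val}(c)\equiv\mathrm{val}(a)+F(c)-F(\mathrm{par}(a))\pmod 2 .$$

Left children hanging from the path occur in the input from top to bottom, and right children from bottom to top. Thus a is the first absorbing node in [c, v) or the last in (e(v), e(c)]. If both exist, it is the one whose parent comes first.

In every case, O(1) table operations express val(c) as a known function of val(v), or as a constant. If c is a non-free left child of $u_i$, then $v=u_{i+1}$. If c is a non-free right child, let π(i) be the index of v; otherwise set π(i) = r+1. Applying the operator at $u_i$ gives $f_i$. If $u_i$ is a leaf, $f_i$ is constant.

All key nodes are treated in parallel, at O(log n) width each. ∎

**Lemma 10 (Solving by Attention).** *Position t can solve (3) with O(1) attention layers and O(log² n) width.*

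*Proof.* Let ℓ = ⌊log₂(t+1)⌋. Every string of ℓ bits occurs as the low binary digits of some position in [0, t]. Each position computes its digits by division. For every pair of digit indices a, a′, it also computes the eight indicators of the possible values of digits (a, a+1, a′). These O(log² n) indicators form its key.

Solve the equations from last to first, in groups of at most ℓ consecutive unknowns. Identify the unknowns of a group with consecutive low digits, and substitute the values already known. Each equation is then a condition on digits a, a+1 and some a′. The number of equations satisfied by a position's digits is therefore a linear function of its key. Position t forms the coefficients by O(log² n) local operations and uses them as its query.

The system is triangular, so it has exactly one solution on this group. The positions of maximum score are those whose relevant digits spell this solution. Averaging their digits returns it. We apply $x\mapsto\min(1,(n+1)x)$ to every returned digit, so that the unused ones are also integers.

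Since r = O(ℓ), a constant number of groups suffices. ∎

### B.7 Proof of Theorem 1

Compose Lemmas 8, 9 and 10, and output $z_1$. Every position runs the same computation using only its prefix, so the length need not be known in advance. The depth is constant and the width is O(log² n).

The only GDN layer is the one in Lemma 8. It has O(log n) heads of dimension O(log n), and β ≤ 1/2 throughout.

Registers are polynomially bounded integers. Attention outputs are averages of at most n+1 of them, and the gates have O(log n) bits. By Lemma 7, states and their rescaled outputs have bounded mantissas and O(log n)-bit exponents. The weights have the required form as well. The family therefore has log precision and is small. ∎
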